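# ADAPTIVE DIFFUSION WITH MEMORYLESS COMPRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Compressed diffusion strategies rely on differential quantization, which obliges neighboring agents to keep identical replicas of a reference state. We examine what can be achieved when each agent stores only its iterate and shares no randomness with the others. We assume that the minimizer lies inside a known box and that the gradient noise has finite moments of all orders. We construct two rules that, from arbitrary initial states, attain the convergence rate and the mean-square-deviation bound of *uncompressed* diffusion, to first order in the step-size $\mu$. The first sends five bits per entry and applies when the two-way links connect the network. The second applies to every strongly connected directed graph, and sends seven bits per entry plus a header of at most $\log_2\log_2(1/\mu)$ bits.

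We also prove a converse for scalar problems. It covers pairwise rules that, on average, attract neighbors and preserve the network centroid, with corrections of size at most $\mu^{1/3}$. If the two-way links do not connect the network, the best worst-case error of such rules is of order $\mu^{2/3}$ for every fixed alphabet, and the header length is optimal up to an additive constant.

***Index Terms***— Distributed optimization, diffusion strategies, memoryless quantization, directed graphs, lower bounds.

## 1. INTRODUCTION AND RELATED WORK

Diffusion strategies let a network of agents learn from streaming data through local exchanges, with a steady-state error proportional to the step-size [1]. In practice these exchanges must be compressed. The Adapt-Compress-Then-Combine (ACTC) strategy of Carpentiero, Matta and Sayed [2–4] keeps the error at $O(\mu)$ over directed graphs, even with non-convex local costs. Its bound contains a compression loss that is itself of order $\mu$. Nassif *et al.* [5] later removed this first-order loss, at a bounded average bit rate, by adding error feedback.

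These strategies, like [6], quantize *differences* from a reference state known to both ends of a link. The reference must be initialized identically, and ACTC never forgets a discrepancy between its copies. Sec. 5 shows that a discrepancy $e$ displaces the solution by an amount of order $e/\mu$. This raises the question of whether the reference is needed at all.

The known alternatives have other limitations. Direct randomized quantization of the iterates [7–9] needs no reference, but its noise does not shrink as the agents approach each other. The closest work to ours is Moniqua [10], which sends iterates modulo a period and uses no additional memory. It requires a prior bound on the disagreement, and it cannot detect a disagreement equal to a multiple of the period. The estimators with side information in [11] handle an unknown distance by using shared randomness. A $\log\log$ header appears in [12] for a different purpose, namely encoding the norm of a gradient.

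This work makes two contributions. Theorem 1 shows that, for a bounded parameter range and noise with finite moments, the guarantee of [2] holds with no replicas, no initial exchange, no unquantized norm and no first-order compression loss. Theorem 2 gives a converse for scalar problems, within a class of rules that contains our constructions and direct unbiased quantization with a small gain. In this class, a fixed alphabet achieves error $O(\mu)$ if and only if the two-way links connect the network.

**Notation**. The indicator of an event is $\mathbb I[\cdot]$, and $\mathrm{sgn}(0)=0$. The projection onto $[0,1]^M$ is $\Pi$. The letters $c$ and $C$ denote positive constants that do not depend on $\mu$ or on time, and that may change between occurrences. Asymptotic notation refers to $\mu\to0$.

## 2. MODEL AND ASSUMPTIONS

There are $N\ge2$ agents, and agent $k$ has a cost $J_k:\mathbb R^M\to\mathbb R$. The network is described by a nonnegative matrix $A=[a_{\ell k}]$. For $\ell\ne k$ we write $\ell\to k$ if $a_{\ell k}>0$. This link is *two-way* if also $k\to\ell$, and *one-way* otherwise.

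**Assumption 1** (Network)**.** *The columns of $A$ sum to one, and its graph is strongly connected.* □

Let $\pi$ be the positive vector with $A\pi=\pi$ and $\sum_k\pi_k=1$. The *centroid* of $x_1,\dots,x_N$ is $\bar x=\sum_k\pi_kx_k$. We use a common step-size, since unequal step-sizes can be absorbed into the costs.

**Assumption 2** (Costs)**.** *Each $\nabla J_k$ is Lipschitz. The global cost $J=\sum_k\pi_kJ_k$ is $\nu$-strongly convex, and its minimizer $w^\star$ lies in $(0,1)^M$.* □

The local costs need not be convex, and the unit box is only a normalization.

**Assumption 3** (Gradient Noise)**.** *Given the past, the noise $\widehat{\nabla J}_k(w)-\nabla J_k(w)$ at the current iterate $w$ has zero mean and second moment at most $\beta_k^2\|w-w^\star\|^2+\sigma_k^2$. For each $p$, its conditional $p$-th moment is bounded uniformly over time and over $w\in[-1,2]^M$.* □

The known box and the higher moments are the two requirements added to those of [2]. Gaussian regression data satisfy Assumption 3. Our benchmark is the bound on the mean-square deviation of uncompressed diffusion [2, Eq. (23)], whose leading term is

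$$\frac{\mu\,\sigma^2}{2\nu},\qquad \sigma^2\triangleq\sum_{k}\pi_k\sigma_k^2. \tag{1}$$

## 3. MEMORYLESS DIFFUSION STRATEGIES

A *memoryless rule* performs the following steps for $i=1,2,\dots$:

$$\begin{cases}\psi_{k,i}=\Pi\big[w_{k,i-1}-\mu\widehat{\nabla J}_k(w_{k,i-1})\big]&\text{[Adapt]}\\[2pt] s_{k,i}\sim P_k(\cdot\,|\,\psi_{k,i})&\text{[Encode]}\\[2pt] w_{k,i}=\psi_{k,i}+\displaystyle\sum_{\ell\to k}\Gamma_{\ell k}(s_{\ell,i},s_{k,i},\psi_{k,i})&\text{[Combine]}\end{cases}\tag{2}$$

The broadcast symbol $s_{k,i}$ belongs to an alphabet of $K$ letters and is drawn with fresh private randomness. The encoders $P_k$ and decoders $\Gamma_{\ell k}$ are measurable and time-invariant. They may depend on $\mu$ and on the network, but not on $w^\star$. We describe our rules for $M=1$ and apply them entry by entry when $M>1$.

### 3.1. The comparison rule

The first rule lets two neighbors estimate which of their iterates is larger, with an advantage that decays much more slowly than their distance.

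Fix $r\ge5$ bits, and let $B=2^r-1$ and $\theta=3/7$. Write $x\in[0,1]$ in base $B$ as $x=\sum_{j\ge0}x_jB^{-j-1}$, using the terminating expansion when there are two. For $a=0,\dots,B-1$, define

$$z_a(x)=\sum_{j\ge0}\theta^j\,\mathbb I[x_j=a],\qquad t(x)=\sum_{0\le j<m}\theta^{j+m}\,\mathrm{sgn}(x_j-x_m).\tag{3}$$

Then $\sum_az_a(x)=7/4$ and $|t(x)|\le147/160$. The alphabet consists of the $B$ digits and one extra letter $*$, with probabilities

$$P(a|x)=\frac27z_a(x)+\frac{1-t(x)}{4B},\qquad P(*|x)=\frac{1+t(x)}4.\tag{4}$$

Thus, half of the time, the agent sends one of its digits chosen at random, without saying which one. The quantities

$$\hat t(s)=4\,\mathbb I[s=*]-1,\qquad \hat z_a(s)=\frac72\Big(\mathbb I[s=a]-\frac{1-\hat t(s)}{4B}\Big)$$

are unbiased for $t(x)$ and $z_a(x)$. They define the antisymmetric table

$$T(s,s')=\hat t(s)-\hat t(s')+\sum_{a,a'}\mathrm{sgn}(a-a')\,\hat z_a(s)\,\hat z_{a'}(s').\tag{5}$$

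**Lemma 1** (Comparison)**.** *Let $s\sim P(\cdot|x)$ and $s'\sim P(\cdot|y)$ be independent, with $0\le y\le x\le1$. Then*

$$\mathbb E\,T(s,s')\ge\frac{(x-y)^\alpha}{10},\qquad\alpha\triangleq\frac{\ln(49/9)}{\ln B}<\frac12.\tag{6}$$

■

Choose positive weights $g_{\ell k}$ on the two-way links such that $\pi_kg_{\ell k}=\pi_\ell g_{k\ell}$, and set $g_{\ell k}=0$ on one-way links. One can always take $g_{\ell k}=1/\pi_k$ on the two-way links. For the averaging or Metropolis policy on an undirected graph, $g_{\ell k}=a_{\ell k}$ also works. The *comparison rule* is

$$\Gamma_{\ell k}=\zeta\,g_{\ell k}\,T(s_\ell,s_k),\qquad\zeta=\mu^{(1+\alpha)/(1+2\alpha)}.\tag{7}$$

It sends $rM$ bits per iteration. The encoder and the table do not depend on $\mu$, on the costs, or on the network.

The term $t(x)$ is a discrete Lévy area, and it cancels the contribution of the leading digits that $x$ and $y$ share. This cancellation comes from the Heisenberg group law. It was suggested by the vertical curves of anomalous dimension of Antonelli and Young [13].

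### 3.2. The residue rule

On a one-way link the receiver cannot return an opposite correction, so we need a different construction. We start from modulo quantization [10] and remove its bias by sampling one term of a telescoping sum, a device used in [14].

Let $L=\lceil\frac25\log_2(1/\mu)\rceil$ and $h=1/(2^L-1)$. Agent $k$ rounds $\psi_k/h$ at random, without bias, to an adjacent integer $n_k\in\{0,\dots,2^L-1\}$. It draws $j$ uniformly from $\{0,\dots,L-1\}$ and broadcasts

$$s_k=\big(n_k\bmod8,\ \ j,\ \ \lfloor n_k/2^j\rfloor\bmod16\big).\tag{8}$$

Let $[u]$ be the representative of $u$ modulo 8 in $\{-4,\dots,3\}$. For a sender holding $n$ and a receiver holding $m$, set

$$\Delta_j=\lfloor n/2^j\rfloor-\lfloor m/2^j\rfloor,\qquad E_j=\Delta_j-[\Delta_j],$$

$$\widehat\Delta=[\Delta_0]+L\,2^j(E_j-2E_{j+1}),\tag{9}$$

where $j$ in (9) is the sender's index.

**Lemma 2** (Residue Decoding)**.** *The receiver can compute $\widehat\Delta$ from $m$ and the sender's symbol. Moreover, $\mathbb E\widehat\Delta=n-m$ and $|\widehat\Delta|\le4L|n-m|$. If $|n-m|\le3$, then $\widehat\Delta=n-m$ surely.* ■

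The pair $(s_k,\psi_k)$ determines $n_k$. Using (9) with $n=n_\ell$ and $m=n_k$, the *residue rule* is

$$\Gamma_{\ell k}=\zeta\,a_{\ell k}\,h\,\widehat\Delta,\qquad\zeta=\mu^{2/5}.\tag{10}$$

An agent uses the same index $j$ for all its entries. For small $\mu$, a message therefore has at most $7M+\log_2\log_2(1/\mu)$ bits.

### 3.3. Diffusive rules

We now specify the class covered by the converse. For $M=1$, the *mean pull* on a link is

$$F_{\ell k}(x,y)=\mathbb E\big[\Gamma_{\ell k}(s_\ell,s_k,y)\,\big|\,\psi_\ell=x,\ \psi_k=y\big].$$

**Definition 1** (Diffusive Rule)**.** *A memoryless rule is diffusive, with corrections at most $\gamma$, if it has the following properties.*

*i) Attraction: $F_{\ell k}(x,y)\ge0$ for $x\ge y$, and $F_{\ell k}(x,y)\le0$ for $x\le y$.*

*ii) Balance: $\sum_k\pi_k\sum_{\ell\to k}F_{\ell k}(x_\ell,x_k)=0$ for all $x\in[0,1]^N$.*

*iii) Bounded corrections: $|w_k-\psi_k|\le\gamma$ almost surely, for all $k$ and all $\psi\in[0,1]^N$.*

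*The rule is unbiased if, in addition, every $F_{\ell k}(x,y)$ is a constant multiple of $x-y$.* □

Attraction and balance are properties of the uncompressed combination step, required here only in the mean. For small $\mu$, Lemmas 1 and 2 show that both of our rules are diffusive with $\gamma=\mu^{1/3}$, and that the residue rule is unbiased. The *one-bit rule*

$$s_k\sim\mathrm{Bernoulli}(\psi_k),\qquad\Gamma_{\ell k}=\zeta\,a_{\ell k}(s_\ell-s_k),\qquad\zeta=\mu^{2/3},\tag{11}$$

is also diffusive and unbiased, with the same $\gamma$. It combines randomized rounding [7] with the average-preserving update of [8].

## 4. LEARNING DYNAMICS AND LIMITS

We first state what the two rules achieve. All proofs are in the appendices.

**Theorem 1** (Learning Without Memory)**.** *Let Assumptions 1–3 hold, and consider either of the following cases.*

*a) The two-way links connect all agents, the comparison rule is used, and $0<\varepsilon<(1-2\alpha)/(2+4\alpha)$.*

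*b) The residue rule is used, and $0<\varepsilon<1/10$.*

*Then, for sufficiently small $\mu$, arbitrary initial states, and all $k$ and $i\ge1$,*

$$\mathbb E\|w_{k,i}-w^\star\|^2\le\underbrace{O(1)\,\rho^{\,i}}_{\text{transient}}+\underbrace{\frac{\mu\,\sigma^2}{2\nu}}_{\text{uncompressed bound}}+O(\mu^{1+\varepsilon}),\tag{12}$$

*where $\rho=1-2\mu\nu+O(\mu^{1+\varepsilon})$.* ■

For the converse, let $M=1$ and let $S$ be a nonempty proper subset of the agents. Consider the following costs, with exact gradients:

$$J_k(w)=\tfrac12(w-w^\star+b_k)^2,\qquad b_k=\mathbb I[k\in S]-\sum_{\ell\in S}\pi_\ell.\tag{13}$$

Their global minimizer is $w^\star$. The worst-case error of a rule on this family is

$$\mathsf{MSD}=\sup_{w^\star\in[1/4,\,3/4]}\ \limsup_{i\to\infty}\ \sum_k\mathbb E(w_{k,i}-w^\star)^2.$$

**Theorem 2** (Converse)**.** *Let Assumption 1 hold, with $0<\mu<1$ and $\mu^{1/3}\le\gamma\le1$. Consider a diffusive rule with $K$ letters and corrections at most $\gamma$. Suppose that no two-way link joins $S$ to its complement, or that the rule is unbiased. Then, for any initial states,*

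$$\mathsf{MSD}\ge\frac{c}{K^24^K}\cdot\frac\mu\gamma-\mu^2,\tag{14}$$

*where $c>0$ depends only on $N$ and $\pi$.* ■

**Corollary 1** (Optimal Error and Message Length)**.** *Consider the rules covered by Theorem 2, with $\gamma=\mu^{1/3}$.*

*a) For each fixed $K\ge2$, the infimum of $\mathsf{MSD}$ over these rules is $\Theta(\mu^{2/3})$.*

*b) For small $\mu$, achieving $\mathsf{MSD}=O(\mu)$ requires $\log_2\log_2(1/\mu)-3$ bits per message, and $\log_2\log_2(1/\mu)+7$ bits suffice.* ■

— *Compression Loss*. The bound in [2] adds to (1) a term proportional to $\mu\,\Omega(1+\Omega)$, where $\Omega$ is the relative variance of the compressor. No first-order term of this kind appears in (12). Since the initial states are arbitrary, the bound also applies afresh after any corruption of the agents' states.

— *Role of Directed Links*. If the two-way links do not connect the network, we can take $S$ to be one of their connected components. Hence, for scalar diffusive rules with $\gamma=\mu^{1/3}$, there are exactly two regimes. Either five bits give error $O(\mu)$, or every fixed alphabet gives worst-case error at least of order $\mu^{2/3}$.

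— *Role of Unbiasedness*. Unbiased rules obey (14) even on a complete graph. The five-bit guarantee therefore depends on the nonlinear pull in (6).

— *Scope of the Converse*. The bound (14) excludes error $O(\mu)$ for a fixed alphabet whenever $\gamma\to0$, but not when $\gamma$ is of order one. It does not cover rules that violate attraction or balance, such as plain modulo decoding. Nor does it cover shared randomness, average message length, or joint encoding of several entries.

## 5. ILLUSTRATIVE EXAMPLE

Consider three agents with the costs (13) and $S=\{1\}$. In the *one-way ring*, each agent gives weight $1/2$ to itself and to its predecessor. In the *two-way ring*, all weights equal $1/3$. Both networks have uniform $\pi$, so they solve the same problem. Our results give the following optimal errors for diffusive rules with $\gamma=\mu^{1/3}$.

| Messages | One-way ring | Two-way ring |
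|---|---|---|
| Any fixed number of bits, unbiased rule | $\Theta(\mu^{2/3})$ | $\Theta(\mu^{2/3})$ |
| Any fixed number $r\ge5$ of bits | $\Theta(\mu^{2/3})$ | $o(\mu)$ |
| $\log_2\log_2(1/\mu)+7$ bits | $o(\mu)$ | $o(\mu)$ |

For comparison, ACTC updates reference states by $q_k\leftarrow q_k+\zeta Q_k(\psi_k-q_k)$, with $Q_k$ unbiased and no projection, and it sets $w_k=\sum_\ell a_{\ell k}q_\ell$. Suppose that, on the one-way ring, one agent's copy of its predecessor's reference is off by $e$. Both copies receive the same increments, so $\bar w_i=\bar q_i+e/6$ at all times. Therefore

$$\mathbb E\bar w_i=\mathbb E\bar w_{i-1}+\zeta\big[e/6-\mu(\mathbb E\bar w_{i-1}-w^\star)\big],$$

and $\mathbb E\bar w_i-w^\star\to e/(6\mu)$. To keep a mean-square error $O(\mu)$, the copies must agree to within $O(\mu^{3/2})$. The rules of Sec. 3 have no copies to keep in agreement.

These conclusions are asymptotic, and the constants have not been optimized. Theorem 1a allows $\varepsilon=0.003$ with five bits and $\varepsilon=0.12$ with eight bits. We make no claim about performance at moderate step-sizes.

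## APPENDIX A. PROOFS OF LEMMAS 1 AND 2

**Lemma 1.** By independence, $\mathbb E\,T(s,s')$ equals

$$F(x,y)=t(x)-t(y)+\sum_{j,m\ge0}\theta^{j+m}\,\mathrm{sgn}(x_j-y_m).$$

Regard $F$ as a bounded antisymmetric function of two digit sequences. Let $x'$ and $y'$ be the sequences with their first digits removed, and put $f(u)=\mathrm{sgn}(x_0-u)-\mathrm{sgn}(y_0-u)$. Separating the terms that contain a first digit gives

$$F(x,y)=\mathrm{sgn}(x_0-y_0)+\sum_{m\ge1}\theta^m\big[f(x_m)+f(y_m)\big]+\theta^2F(x',y').\tag{15}$$

Since $|f|\le2$ and $\sum_{m\ge1}\theta^m=3/4$, we have $\sup|F|\le4+\frac9{49}\sup|F|$. Hence $\sup|F|\le4.9$.

If $x_0=y_0$, then $f=0$ and $F(x,y)=\theta^2F(x',y')$. If $x_0>y_0$, then $f\ge0$ and $F(x,y)\ge1-\frac9{49}\cdot4.9=\frac1{10}$.

Now let $x>y$, and let $j$ be the first position where their digits differ. Then $x_j>y_j$ and $x-y\le B^{-j}$, so

$$F(x,y)\ge\theta^{2j}/10=B^{-j\alpha}/10\ge(x-y)^\alpha/10.$$

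The case $x=y$ follows from antisymmetry. Finally, $\alpha<1/2$ because $(49/9)^2<31\le B$. ■

**Lemma 2.** We have

$$E_j-2E_{j+1}=(\Delta_j-2\Delta_{j+1})-[\Delta_j]+2[\Delta_{j+1}].\tag{16}$$

The first term is the difference between the $j$-th binary digits of $n$ and $m$. Thus (16) depends on $n$ only through digits $j,\dots,j+3$, which are transmitted. It is a multiple of 8 with magnitude at most 13, so its magnitude is at most 8.

Since $E_L=0$, the sum $\sum_{j<L}2^j(E_j-2E_{j+1})$ equals $E_0$. This proves unbiasedness.

If $|n-m|\le3\cdot2^j$, then $|\Delta_j|\le3$ and $|\Delta_{j+1}|\le3$, so (16) vanishes. This proves exactness for $|n-m|\le3$. Together with $|[\Delta_0]|\le|n-m|$, it also gives $|\widehat\Delta|\le(1+8L/3)|n-m|\le4L|n-m|$. ■

## APPENDIX B. PROOF OF THEOREM 1

We treat the one-bit rule at the same time, for use in Corollary 1. On $\mathbb R^N$, let

$$\langle x,y\rangle=\sum_k\pi_k(x_k-\bar x)(y_k-\bar y),\qquad v(x)=\langle x,x\rangle^{1/2}.$$

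The seminorm $v(x)$ is comparable to the spread $\max_kx_k-\min_kx_k$. Projection cannot increase it, since $v(x)^2=\frac12\sum_{k,\ell}\pi_k\pi_\ell(x_k-x_\ell)^2$.

*Step 1: The combination step.* Fix one entry. Let $x\in[0,1]^N$ collect that entry of the $\psi_{k,i}$, let $\xi$ collect that entry of the corrections $w_{k,i}-\psi_{k,i}$, and write $v=v(x)\le1$. We claim that, conditionally on $x$,

$$\langle x,\mathbb E\xi\rangle\le-c\,\zeta v^{1+\alpha},\qquad\max_k\xi_k^2\le\zeta\big[o(1)v^2+Cd^{1+\alpha}\big],\tag{17}$$

for a scale $d\to0$ such that $\mu\le\zeta d^\alpha$ and $\zeta\le d^{1-\alpha}$.

For the comparison rule, take $d=\mu^{1/(1+2\alpha)}$, so that $\zeta=d^{1+\alpha}$. Antisymmetry gives

$$\langle x,\mathbb E\xi\rangle=-\frac\zeta2\sum_{\ell\to k}\pi_kg_{\ell k}(x_\ell-x_k)F(x_\ell,x_k).$$

Lemma 1 and two-way connectivity give the first bound in (17). The second follows from $|\xi_k|\le C\zeta$.

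For the other two rules, set $\alpha=1$. Unbiasedness and $A\pi=\pi$ give

$$\langle x,\mathbb E\xi\rangle=-\frac\zeta2\sum_{\ell\to k}\pi_ka_{\ell k}(x_\ell-x_k)^2\le-c\,\zeta v^2.$$

For the residue rule, Lemma 2 gives $|\xi_k|\le CL\zeta(v+h)$, and we take $d=L\mu^{3/5}$. For the one-bit rule, $|\xi_k|\le\zeta$, and we take $d=\mu^{1/3}$.

*Step 2: Disagreement.* For $p\ge2$, Taylor's formula gives

$$v(x+y)^p\le v^p+p\,v^{p-2}\langle x,y\rangle+C_p\big[v^{p-2}v(y)^2+v(y)^p\big].$$

Apply this with $y$ equal to $\xi$ minus $\mu$ times the stochastic gradients. The latter have bounded moments, because the iterates lie in $[-1,2]^M$. The conditions on $d$ imply $\mu^2\le\zeta d^{1+\alpha}\le d^2$. Hence the value $v_+$ at the next iteration satisfies, conditionally,

$$\mathbb Ev_+^p\le v^p-c\zeta v^{p-1+\alpha}+C\zeta d^\alpha v^{p-1}+\zeta(v+d)^{p-2}\big[o(1)v^2+Cd^{1+\alpha}\big].$$

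If $v$ exceeds a large constant times $d$, the last two terms sum to at most $\frac c2\zeta v^{p-1+\alpha}$. Otherwise they sum to at most $C\zeta d^{p-1+\alpha}$. Since $v^{p-1+\alpha}\ge v^p$, we obtain

$$\mathbb Ev_+^p\le(1-c\zeta)v^p+C\zeta d^{p-1+\alpha}.$$

It follows that $\mathbb Ev^p=O(d^{p-1+\alpha})$ at all times $i\ge i_0\triangleq1+\lceil\zeta^{-1}\ln^2(1/\mu)\rceil$. Note that $\mu i_0\to0$.

Let $d_*=\mu^{1/2+\varepsilon}$ for the comparison and residue rules, and $d_*=\mu^{1/3}$ for the one-bit rule. By the restrictions on $\varepsilon$, we have $d^{p-1+\alpha}=O(d_*^p)$ for all large $p$. Using $|\xi_k|\le C(v+d)$, and Hölder's inequality for smaller $p$, we get for every fixed $p$

$$\mathbb E\|\psi_{k,i}-\bar\psi_i\|^p+\mathbb E\|w_{k,i}-\bar\psi_i\|^p=O(d_*^p),\qquad i\ge i_0.\tag{18}$$

*Step 3: Perturbations of the centroid.* Let $i\ge i_0$. The comparison and one-bit rules satisfy $\bar w_i=\bar\psi_i$ surely. The residue rule satisfies it whenever every entry has spread at most $h$, because then $|n_\ell-n_k|\le3$ and all decodings are exact. Since $d_*/h=O(\mu^{1/10})$, Markov's inequality and (18) with large $p$ give

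$$\mathbb E\|\bar w_i-\bar\psi_i\|^2=O(\mu^4).\tag{19}$$

Next, let $y_k=w_{k,i}-\mu\widehat{\nabla J}_k(w_{k,i})$. By (18), except with probability $O(\mu^4)$, every entry of the $y_k$ has spread smaller than the distance from $w^\star$ to the boundary of the box. Suppose that, on this event, some $y_k$ exceeds 1 in a given entry. Then all the $y_\ell$ exceed $w^\star$ in that entry, so projection moves their centroid toward $w^\star$ without crossing it. The boundary at 0 is symmetric. Therefore

$$\mathbb E\|\bar\psi_{i+1}-w^\star\|^2\le\mathbb E\|\bar y-w^\star\|^2+O(\mu^4).\tag{20}$$

*Step 4: The centroid recursion.* Let $m_i=\mathbb E\|\bar\psi_i-w^\star\|^2$. We can write

$$\bar y=\bar\psi_i-\mu\nabla J(\bar\psi_i)+u_i-\mu\,\chi_i,$$

where $\chi_i$ is the centroid of the new gradient noises and $u_i$ is determined before they are drawn. By (18), (19) and Lipschitz continuity, $\mathbb E\|u_i\|^2=O(\mu^2d_*^2)$. By Assumption 3 and convexity, $\chi_i$ is conditionally centered and $\mathbb E\|\chi_i\|^2\le\sigma^2+C(m_i+d_*^2)$.

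For small $\mu$, an exact gradient step on $J$ contracts the distance to $w^\star$ by the factor $1-\mu\nu$. Young's inequality and (20) then give, for $0<\tau\le\nu$,

$$m_{i+1}\le(1-2\mu\nu+\mu\tau+C\mu^2)\,m_i+\mu^2\sigma^2+C\mu d_*^2/\tau.\tag{21}$$

Similarly, $\mathbb E\|w_{k,i}-w^\star\|^2\le(1+\tau)m_i+Cd_*^2/\tau$.

Taking $\tau=\mu^\varepsilon$ and iterating (21) from $m_{i_0}\le M$ proves (12) for $i\ge i_0$, because $\rho^{i_0}\to1$. For $i<i_0$, (12) holds because the iterates are bounded and $\rho^i\ge\rho^{i_0}$.

For the one-bit rule, taking $\tau=\nu$ gives a limiting error $O(\mu^{2/3})$. All constants above are uniform over the family (13) with $w^\star\in[1/4,3/4]$. ■

## APPENDIX C. PROOFS OF THEOREM 2 AND COROLLARY 1

A decoder may depend on the receiver's iterate, so it is not restricted to $K$ fixed reproduction levels. The next lemma shows that it is still restricted to exponentially many.

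**Lemma 3** (Effective Levels)**.** *Let $P(\cdot|x)$, $x\in[0,1]$, be distributions on $K$ letters, and let $\phi:[0,1]\to\mathbb R$. Suppose that*

$$\mathcal D=\Big\{D\in\mathbb R^K:\ \sum_sP(s|x)D_s=\phi(x)\text{ for all }x\Big\}$$

*is nonempty. Then there is a set $\mathcal L$ of at most $K2^K$ real numbers such that, for all $x$ and all $D\in\mathcal D$,*

$$\sum_sP(s|x)\,|D_s-\phi(x)|\ge\mathrm{dist}(\phi(x),\mathcal L).$$

*Proof.* The set $\mathcal D$ is affine. Call a set $\mathcal B$ of letters a *basis* if restriction to $\mathcal B$ maps $\mathcal D$ bijectively onto $\mathbb R^{\mathcal B}$. For a basis $\mathcal B$ and a real $u$, let $D^{\mathcal B,u}$ be the element of $\mathcal D$ equal to $u$ on $\mathcal B$. It is affine in $u$, so

$$D_s^{\mathcal B,u}-u=p_s^{\mathcal B}-q_s^{\mathcal B}u$$

for some constants $p_s^{\mathcal B}$ and $q_s^{\mathcal B}$. Let $\mathcal L$ consist of all ratios $p_s^{\mathcal B}/q_s^{\mathcal B}$ with $q_s^{\mathcal B}\ne0$.

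The identity $\sum_sP(s|x)(p_s^{\mathcal B}-q_s^{\mathcal B}u)=\phi(x)-u$ holds for all $u$. Hence $\sum_sP(s|x)q_s^{\mathcal B}=1$, and

$$\sum_sP(s|x)\,|D_s^{\mathcal B,u}-u|\ge\mathrm{dist}(u,\mathcal L)\sum_sP(s|x)\,|q_s^{\mathcal B}|\ge\mathrm{dist}(u,\mathcal L).$$

The hyperplanes $\{D_s=u\}$ divide $\mathcal D$ into polyhedra that contain no line, and whose vertices are the points $D^{\mathcal B,u}$. On each polyhedron, $\sum_sP(s|x)|D_s-u|$ is affine and nonnegative, so it is minimized at a vertex. Taking $u=\phi(x)$ completes the proof. ■

We now prove Theorem 2. In this proof, constants depend only on $N$ and $\pi$.

*Step 1: Pulls across the cut are separable.* Let $\ell\to k$ be a one-way link. In the balance identity, only $F_{\ell k}(x_\ell,x_k)$ depends on both $x_\ell$ and $x_k$. Taking a mixed difference in these two variables gives

$$F_{\ell k}(x,y)=F_{\ell k}(x,0)+F_{\ell k}(0,y)-F_{\ell k}(0,0).$$

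Attraction implies $F_{\ell k}(y,y)=0$. Hence

$$F_{\ell k}(x,y)=\phi_{\ell k}(x)-\phi_{\ell k}(y),\qquad\phi_{\ell k}\triangleq F_{\ell k}(\cdot,0),\tag{22}$$

and $\phi_{\ell k}$ is nondecreasing, again by attraction. An unbiased rule satisfies (22) on all links. Under either hypothesis, therefore, (22) holds on every link between $S$ and its complement.

Let $\Phi_\ell=\sum_k\pi_k\phi_{\ell k}$, where the sum is over the links $\ell\to k$ that cross the cut. Define

$$X=\sum_{k\in S}\pi_k(w_k-\psi_k),\qquad G(x)=\mathbb E[X\,|\,\psi=x].$$

We claim that

$$G(x)=\sum_{\ell\notin S}\Phi_\ell(x_\ell)-\sum_{\ell\in S}\Phi_\ell(x_\ell).$$

By (22), the difference between the two sides depends only on the coordinates in $S$. By balance and (22), it also depends only on the coordinates outside $S$. It is therefore constant, and it vanishes at $x=0$.

Since $G$ vanishes on constant vectors, $\sum_{\ell\notin S}\Phi_\ell=\sum_{\ell\in S}\Phi_\ell\triangleq\Phi$. Monotonicity then gives

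$$|G(x)|\le\Phi(\max_kx_k)-\Phi(\min_kx_k).\tag{23}$$

*Step 2: Noise across the cut.* Fix $\ell\notin S$ and $\psi=x$. Up to a term that does not depend on $s$, the conditional mean of $X$ given $s_\ell=s$ is

$$D_s=\sum_{k\in S:\ \ell\to k}\pi_k\Big(\sum_{s'}P_k(s'|x_k)\,\Gamma_{\ell k}(s,s',x_k)+\phi_{\ell k}(x_k)\Big).$$

By (22), $\sum_sP_\ell(s|u)D_s=\Phi_\ell(u)$ for every $u\in[0,1]$. Let $\mathcal L_\ell$ be the set given by Lemma 3 for $(P_\ell,\Phi_\ell)$. Jensen's inequality gives

$$\gamma^2\ge\mathbb E[X^2\,|\,\psi=x]\ge\mathrm{Var}(D_{s_\ell})\ge\mathrm{dist}(\Phi_\ell(x_\ell),\mathcal L_\ell)^2.\tag{24}$$

*Step 3: Choice of the minimizer.* Let

$$\lambda_0=\sqrt{\mu\gamma},\qquad U(u)=\max_{\ell\notin S}\mathrm{dist}(\Phi_\ell(u),\mathcal L_\ell).$$

Partition $[1/4,3/4]$ into $\mathcal U_0=\{U\le\lambda_0\}$ and $\mathcal U_j=\{2^{j-1}\lambda_0<U\le2^j\lambda_0\}$ for $j\ge1$. Some $\mathcal U_j$ has measure at least $2^{-j-2}$. Fix this $j$ and put $\lambda=2^j\lambda_0$.

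For $\ell\notin S$ and $a\in\mathcal L_\ell$, the sets $\{|\Phi_\ell-a|\le\lambda\}$ and $\{|\Phi_\ell-a|\le\lambda/2\}$ are intervals. Their endpoints cut $[1/4,3/4]$ into at most $5NK2^K$ open intervals, on each of which membership in all these sets is constant. One of them, $I\subseteq\mathcal U_j$, has length

$$|I|\ge\frac{2^{-j}}{20NK2^K}.\tag{25}$$

On $I$, the function $\Phi$ varies by at most $2N\lambda$. If $j\ge1$, there is also one agent $\ell\notin S$ with $\mathrm{dist}(\Phi_\ell,\mathcal L_\ell)>\lambda/2$ throughout $I$.

The Hardy–Littlewood maximal inequality states that, for a finite measure $\mathfrak m$ on $\mathbb R$, the set of $u$ with $\sup_{R>0}\mathfrak m([u-R,u+R])/R>a$ has length at most $C\,\mathfrak m(\mathbb R)/a$. Apply it to the Stieltjes measure of $\Phi$ restricted to $I$. We obtain a point $w^\star$ in the middle third of $I$ such that

$$\Phi(w^\star+R)-\Phi(w^\star-R)\le C\lambda R/|I|\qquad\text{for }0\le R<|I|/3.$$

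Run the rule with this $w^\star$, and let $R_i=\max_k|\psi_{k,i}-w^\star|$. By (23) and $|X|\le\gamma$,

$$|G(\psi_i)|\le C\lambda R_i/|I|+\gamma\,\mathbb I\big[R_i\ge|I|/3\big].\tag{26}$$

*Step 4: Steady-state estimates.* For a small constant $c_0\le1$, set

$$\eta=\frac{c_0}{K2^K},\qquad\delta=\eta\sqrt{\mu/\gamma},\qquad\kappa=\frac{\eta}{2^j|I|}\le20Nc_0.$$

Suppose, for contradiction, that $\mathsf{MSD}+\mu^2<\delta^2$. Since $\mu\le\gamma^3$, we then have $\mu<\delta\le\eta\gamma$.

For a bounded process $(V_i)$, let $\mathbb A[V]$ be a fixed Banach limit of $(\mathbb EV_i)$. This functional is linear and shift-invariant, and it lies between the lower and upper limits.

Let $y_{k,i}=w_{k,i}-\mu\nabla J_k(w_{k,i})$. Since $|\nabla J_k(w_{k,i})|\le3$, we have

$$|y_{k,i}-\psi_{k,i}|\le4\gamma,\qquad|y_{k,i}-w^\star|\le|w_{k,i}-w^\star|+\mu.$$

Consequently $\limsup_i\mathbb ER_i^2\le2\delta^2$, and the upper limit of the probability that a projection is active is at most $32\delta^2$.

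Put $Z_i=\sum_{k\in S}\pi_k(\psi_{k,i}-w^\star)$ and $Y_i=Z_{i+1}-Z_i$. Then $|Z_i|\le R_i$, $|Y_i|\le4\gamma$, and

$$Y_i=X_i-\mu b-\mu\sum_{k\in S}\pi_k(w_{k,i}-w^\star)+e_i,\tag{27}$$

where $b=\sum_{k\in S}\pi_kb_k\ge\min_k\pi_k^2$. The projection term $e_i$ has magnitude at most $4\gamma$. Thus $\mathbb A|e|\le C\gamma\delta^2$ and $\mathbb A[e^2]\le C\gamma^2\delta^2$.

*Step 5: If $j=0$, the pull is too weak.* Shift-invariance gives $\mathbb A[Y]=0$. By (26), (27) and Markov's inequality,

$$\mu b\le C\Big(\frac{\lambda_0\delta}{|I|}+\frac{\gamma\delta^2}{|I|^2}+\mu\delta\Big)\le C\mu\,(\kappa+\kappa^2+\eta).$$

This is false when $c_0$ is small enough.

*Step 6: If $j\ge1$, the noise is too strong.* By (24), $\lambda\le2\gamma$. Since $\gamma\delta/|I|=\kappa\lambda$, we have $\delta/|I|\le2\kappa$. Recall also that $\delta/\gamma\le\eta$. Therefore, for small $c_0$, the events

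$$\mathcal E_i=\{R_i<\min(|I|/3,\gamma)\}$$

satisfy $\mathbb A\,\mathbb I[\mathcal E]\ge1/2$. On $\mathcal E_i$ all the $\psi_{k,i}$ lie in $I$, so (24) gives $\mathbb E[X_i^2|\psi_i]\ge\lambda^2/4$. Using $Y^2\ge X^2/2-(Y-X)^2$ and $|Y-X|\le3\mu+|e|$, we obtain

$$\mathbb A\big[Y^2\,\mathbb I[\mathcal E]\big]\ge\lambda^2/16-C(\mu\delta+\gamma^2\delta^2).\tag{28}$$

Let $H(z)=z^2/2$ for $|z|\le5\gamma$, extended linearly to a convex differentiable function. Then

$$H(Z_{i+1})-H(Z_i)\ge H'(Z_i)Y_i+\tfrac12Y_i^2\,\mathbb I[\mathcal E_i],\qquad|H'(Z_i)|\le\min(R_i,5\gamma).$$

Apply $\mathbb A$, so that the left side vanishes. In the term $H'(Z_i)X_i$, replace $X_i$ by its conditional mean $G(\psi_i)$. By (26) and the bounds on $Y-X$,

$$\mathbb A\big[Y^2\,\mathbb I[\mathcal E]\big]\le C\Big(\frac{\lambda\delta^2}{|I|}+\frac{\gamma^2\delta^2}{|I|^2}+\mu\delta\Big).\tag{29}$$

Finally, $\delta^2/|I|\le\gamma\delta/|I|=\kappa\lambda$ and $\mu\delta\le\eta\lambda_0^2\le\eta\lambda^2$. Combining (28) and (29) gives

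$$\lambda^2\le C(\kappa+\kappa^2+\eta)\,\lambda^2,$$

which is again false for small $c_0$. Hence $\mathsf{MSD}+\mu^2\ge\delta^2$, which is (14). ■

**Corollary 1.** Part a) follows from (14) and the bound for the one-bit rule in Appendix B. For part b), $\mathsf{MSD}=O(\mu)$ and (14) imply $K^24^K\ge c\,\mu^{-1/3}$. For small $\mu$ this forces $K\ge\frac18\log_2(1/\mu)$. Sufficiency follows from Theorem 1b with $M=1$. ■
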